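# Score Matching with Volume-Preserving Flows: Universality Begins in Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume-preserving flows such as NICE are a standard test model for score matching. However, their densities have a single mode, and they are not universal in KL divergence. We ask whether they are also too weak to minimize the (sliced) score matching loss, and show that the answer depends on the dimension. In dimension at least four, NICE can drive the loss to zero for every positive $C^1$ density with finite second moment and Fisher information. In dimension at most three it cannot. The positive result rests on a new approximation theorem: in dimension at least four, every smooth, compactly supported perturbation of a coordinate function is a strong $H^1$ limit of coordinates of diffeomorphisms. Moreover, a vanishing loss forces a loss of likelihood, which we bound explicitly from below. For a Gaussian prior and data with heavier tails, the log-likelihood tends to $-\infty$ along every minimizing sequence. Learning the radial profile of the prior makes the model universal in both divergences at once, again exactly in dimension at least four.

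## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) fits a model by comparing the gradient of its log-density with that of the data. Sliced score matching (Song et al., 2019) makes this practical for deep models. To compare it with maximum likelihood estimation (MLE), Song et al. trained a NICE flow (Dinh et al., 2015) on MNIST, and the two criteria disagreed sharply. Relative to MLE, their variance-reduced objective improved the test score matching loss from $-579$ to $-8054$, while the test log-likelihood fell from $-791$ to $-3355$. They suggested mis-specification as the cause.

NICE is indeed restrictive. Because its Jacobian determinant is constant, it has as many modes as its prior, and its KL divergence from the data is in general bounded away from zero (Draxler et al., 2024). Neither fact determines how well it can match scores. We therefore ask: **is NICE mis-specified for score matching, in the sense that the infimum of the loss is positive?**

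We show that NICE is universal for score matching if and only if the dimension is at least four. In those dimensions a unimodal flow can approximate the score of data with any number of modes. The key intuition is that a small score error controls the log-density along curves, but still allows large changes near sets of codimension two. The topology that matters is therefore that of graphs. Graphs can be linked in $\mathbb R^3$ and can always be untangled in $\mathbb R^4$.

This expressiveness has a cost. We give a lower bound on the KL divergence along *every* sequence of volume-preserving flows whose loss tends to zero. The bound can be infinite for log-concave data, and it can be hundreds of nats when MLE loses less than one nat.

Finally, we prove that a learned radial prior removes the conflict in dimension at least four. The obstruction in lower dimensions survives this change.

## 2 BACKGROUND

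We call a data density $p$ on $\mathbb R^D$ *regular* if it is positive and $C^1$, with $\mathbb E_p|x|^2<\infty$ and $\mathbb E_p|\nabla\log p|^2<\infty$.

### 2.1 SCORE MATCHING AND SLICED SCORE MATCHING

For a model density $q$, the population losses of the two methods are
$$
L(q)=\tfrac12\,\mathbb E_p\big|\nabla\log (q/p)\big|^2,\qquad
L(q;p_v)=\tfrac12\,\mathbb E_{p_v}\mathbb E_p\big(v^\top\nabla\log (q/p)\big)^2 .
$$
The matrix $\mathbb E_{p_v}[vv^\top]$ is assumed finite and positive definite. Its extreme eigenvalues bound the ratio $L(q;p_v)/L(q)$. All our results, which we state for $L$, thus hold for every sliced loss.

### 2.2 VOLUME-PRESERVING FLOWS

A *volume-preserving flow* is a density
$$q(x)=p_z(T(x))\,|\det\nabla T|,$$
where $T$ is a $C^1$ diffeomorphism of $\mathbb R^D$ with constant Jacobian determinant and the prior $p_z$ is a positive $C^1$ density.

To define NICE, fix a partition $x=(x_A,x_B)$ with $1\in A$ and $D\in B$. A *coupling layer* maps $x$ to $(x_A+f(x_B),x_B)$ or to $(x_A,x_B+f(x_A))$, where $f$ is a softplus network with one hidden layer. A *coupling network* is a finite composition of such layers. A NICE flow has $T=S\circ G$, where $G$ is a coupling network and $S$ is a positive diagonal matrix. Its prior is standard Gaussian or a product of standard logistic densities. Depth and width are unrestricted.

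## 3 APPROXIMATING ENERGIES BY COORDINATES

### 3.1 COORDINATES OF DIFFEOMORPHISMS

Far from the origin, the negative log-density, or *energy*, of either prior is nearly linear. We can therefore make the energy of a flow nearly proportional to one coordinate of $T$. This leads us to ask which functions are close to coordinates of diffeomorphisms.

For an open set $P$, let $\mathrm{Diff}_0(P)$ be the group of diffeomorphisms of $\mathbb R^D$ joined to the identity by a smooth isotopy with compact support in $P$. We write $\Phi_1$ for the first coordinate of $\Phi$.

**Theorem 1.** *Let $D\ge4$ and $u\in C_c^\infty(\mathbb R^D)$. There are an open cube $P$ containing $\operatorname{supp}u$ and maps $\Phi^{(n)}\in\mathrm{Diff}_0(P)$ such that*
$$\Phi^{(n)}_1-x_1\to u\quad\text{in }H^1(\mathbb R^D).$$

*Sketch of proof.* Let $U=x_1+u$. We fill most of $P$ with disjoint boxes on which $U$ is a local coordinate, and cover the remainder by cubes of a fine grid. A generic projection of a graph to $\mathbb R^{D-1}$ is injective when $D\ge4$. This allows us to match $U$ on the boxes and, approximately, on the grid edges (Lemma 1).

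The resulting coordinate is uncontrolled in the remaining cubes. We reparametrize their faces, in order of increasing dimension, until its Dirichlet integral is controlled by its derivatives along the edges (Lemmas 2–4). Scaling handles faces of dimension at least three. On two-dimensional faces the integral is scale invariant, so we change the conformal structure instead. Appendix A.2 gives the complete proof. ∎

**Remark 1.** Uniform approximation is impossible in every dimension. A function uniformly close to one with a strict local maximum has a critical point, whereas $\Phi_1$ has none.

### 3.2 FROM DIFFEOMORPHISMS TO COUPLING LAYERS

Since $p$ has full support, approximation on compact sets does not control $L$. We use the following global statement, proved in Appendix A.3.

**Proposition 1.** *Let $D\ge2$. Let $T$ be the time-one map of a smooth divergence-free field $X^t$, $t\in[0,1]$, with $X$ and $\nabla X$ bounded. Suppose that $\mathbb E_p|x|^2<\infty$ and that $H\in C^1$ satisfies $|\nabla H(z)|\le C(1+|z|)$. Then there are coupling networks $G_n$ such that $H\circ G_n\to H\circ T$ in $L^1(p)$ and $\nabla(H\circ G_n)\to\nabla(H\circ T)$ in $L^2(p)$.*

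## 4 THEORETICAL ANALYSIS

We now state the consequences for score matching. Complete proofs are in the Appendix.

### 4.1 UNIVERSALITY

Define the *ring density* $p\propto e^{-U}$ by
$$U(x)=(x_1^2+x_2^2-1)^2+\sum_{i\ge3}x_i^2,\tag{1}$$
with $x_2=0$ when $D=1$. This density is smooth and regular.

**Theorem 2 (Universality).**

*(a) Let $D\ge4$ and let $p$ be regular. For either prior, the infimum of $L(q)$ over NICE flows is zero.*

*(b) Let $D\le3$ and let $p$ be the ring density. There is $\varepsilon_0>0$ such that $L(q)\ge\varepsilon_0$ for every volume-preserving flow whose prior has convex superlevel sets.*

*Sketch of proof.* For (a), Theorem 1 approximates $-\nabla\log p$ by a multiple of $\nabla\Phi_1$. Changing only the last coordinate makes $\Phi$ volume preserving, and Proposition 1 then applies. For (b) with $D=3$, a loop of high data density is linked with a loop of low data density. No superlevel set of the model can contain the first and avoid the second. See Appendix A.4. ∎

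### 4.2 LOSS OF LIKELIHOOD

Fix the prior. Let $\mu$ be the law of $-\log p(x)$ for $x\sim p$, and let $\nu_b$ be the law of $b-\log p_z(z)$ for $z\sim p_z$. Define
$$c(p)=\sup\{c\ge0:\ c\mu\le\nu_b\text{ as measures, for some }b\in\mathbb R\}\in[0,1].$$

**Theorem 3 (Loss of likelihood).** *Let $p$ be regular, and let $q_n$ be volume-preserving flows with prior $p_z$. If $L(q_n)\to0$, then*
$$\liminf_n \mathrm{KL}(p\|q_n)\ge\log\frac1{c(p)},\qquad \liminf_n \mathrm{TV}(p,q_n)\ge1-c(p).$$
*If the prior is standard Gaussian and $p(x)\ge\kappa e^{-|x|^2/(2\sigma^2)}$ for some $\kappa,\sigma>0$ and all $x$, then*
$$1/c(p)\ \ge\ (2\pi\sigma^2)^{D/2}\sup p.\tag{2}$$
*In particular, for this prior $c(p)=0$ whenever $-\log p(x)=o(|x|^2)$.*

*Sketch of proof.* Along a subsequence, $q_n\to cp$ almost everywhere for a constant $c$. Under $q_n$, the law of $-\log q_n$ is always some $\nu_b$, and this forces $c\le c(p)$. See Appendix A.5. ∎

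**Remark 2.** When $D\ge4$, Theorem 2 shows that Theorem 3 applies to every minimizing sequence of NICE flows. This is compatible with the consistency theorem of Song et al. (2019), which assumes a compact, well-specified family.

### 4.3 LEARNED RADIAL PRIORS

A *radial prior* is a smooth density proportional to $e^{-h(|z|)}$, where $h$ is increasing and $h(r)=r^2/2$ for large $r$. We now allow $h$ to be learned.

**Theorem 4 (Simultaneous universality).** *Let $D\ge4$ and let $p$ be regular. There are NICE flows $q_n$ with radial priors such that $L(q_n)\to0$ and $\mathrm{KL}(p\|q_n)\to0$.*

*Sketch of proof.* We apply Theorem 1 in polar coordinates and absorb the change of volume into $h$. See Appendix A.6. ∎

**Remark 3.** Radial priors have convex superlevel sets, so Theorem 2(b) shows that $D\ge4$ is again necessary.

## 5 RELATED WORK

### 5.1 FLOWS AND SCORE MATCHING

**Expressiveness of Flows.** Affine coupling flows are universal in weak and Wasserstein senses (Teshima et al., 2020; Koehler et al., 2021). Ishikawa et al. (2023) approximate diffeomorphisms by invertible networks in Sobolev norms. Zhu et al. (2022) show that NICE approximates measure-preserving maps in $L^r$, and divergence-free flows uniformly on compact sets. Proposition 1 follows the same splitting strategy, with a decomposition into shears as in Andersén (1990), and adds control of derivatives and tails. Such results cannot by themselves give Theorem 2, because a multimodal target has no volume-preserving diffeomorphism to the prior.

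**Limits of Volume Preservation.** The closest work is Draxler et al. (2024). They bound the best KL divergence of a volume-preserving flow through a rearrangement of $p$, prove that the number of modes is preserved, and propose learning the radial distribution of the prior. They do not consider the score matching loss. Theorem 4 shows that their proposal recovers scores as well as likelihoods, precisely when $D\ge4$.

**Scores Versus Likelihoods.** A small score error can coexist with a large KL divergence when modes are well separated (Wenliang and Kanagawa, 2020; Koehler et al., 2023). In Theorem 3 a vanishing score error *forces* a large divergence, even for log-concave data. Chao et al. (2023) study the training of more general flows by score matching.

### 5.2 SOBOLEV MAPS

Several of our tools come from geometric analysis. Hencl and Malý (2010) use linking numbers to constrain Sobolev homeomorphisms. Hencl and Vejnar (2016) and Campbell et al. (2018) use projections that are injective on grids of lines. In $\mathbb R^4$ they obtain homeomorphisms with sign-changing Jacobians in $W^{1,r}$ for $r<2$. Radial extension from skeleta is due to White (1988) and Bethuel (1991), and lowering a Dirichlet integral by conformal reparametrization goes back to Morrey (1948). To our knowledge, the density statement of Theorem 1, at the exponent $r=2$ that score matching requires, is new.

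## 6 EXAMPLES

We illustrate the theorems with a Gaussian prior.

**A Ring.** For the density (1) in $\mathbb R^3$, the loss of NICE is bounded away from zero. After one independent Gaussian coordinate is appended, its infimum is zero.

**Logit-Transformed Data.** The logit transform sends the uniform distribution on $(0,1)^D$ to a product of logistic densities. This target is log-concave and has finite KL divergence from a Gaussian. However, $-\log p=o(|x|^2)$. For $D\ge4$, every minimizing sequence of NICE flows therefore has $\mathrm{KL}\to\infty$ and $\mathrm{TV}\to1$.

**A Contaminated Gaussian.** Let $p=(1-w)\mathcal N(0,I)+w\mathcal N(0,\sigma^2I)$ with $\sigma>1$ and $0<w<1$. By convexity, the identity flow has KL divergence at most $\frac{wD}{2}(\sigma^2-1-2\log\sigma)$. By (2), every sequence with vanishing loss has
$$\liminf_n\mathrm{KL}(p\|q_n)\ge D\log\sigma+\log(1-w).$$
For $D=784$, $\sigma=2$ and $w=10^{-3}$, MLE loses less than $0.64$ nats and score matching loses more than $543$.

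## 7 CONCLUSION

NICE is universal for score matching and sliced score matching exactly in dimension at least four. With a fixed prior, minimizing the loss can force an arbitrarily large loss of likelihood, and a learned radial prior removes this conflict. Our results concern population losses and unrestricted depth, so they do not predict the numbers obtained with a four-layer network. We have not bounded the required depth, nor proved that the bound of Theorem 3 is attained when it is finite.

## A PROOFS

### A.1 NOTATIONS

We write $y=(y_1,y')$ and $\Pi y=y'$. The open ball of radius $r$ about the origin is $B_r$, and $\nabla_T$ is the gradient tangent to an edge or face. The standard Gaussian density is $\gamma$. We use four classical results.

- **Disc theorem** (Palais, 1960; Hirsch, 1976, §8.3). Let $P\subset\mathbb R^D$ be open and connected, with $D\ge2$. Any two orientation-preserving smooth embeddings of a finite disjoint union of closed $D$-balls into $P$ differ by an element of $\mathrm{Diff}_0(P)$. This also applies to boxes, since an embedding of a box extends to a slightly larger smooth ball.
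- **Smale's theorem** (Smale, 1959). Every compactly supported diffeomorphism of an open square $Q\subset\mathbb R^2$ belongs to $\mathrm{Diff}_0(Q)$.
- **Isothermal coordinates** (Astala et al., 2009, Chapters 2 and 5). Let $g$ be a smooth metric on $\mathbb C$ that is Euclidean outside $B_r$. There is a smooth orientation-preserving diffeomorphism $\phi$ of $\mathbb C$, conformal from $g$ to the Euclidean metric, with $\phi(z)=z+\sum_{k\ge1}a_kz^{-k}$ for $|z|>r$. By the area theorem, $|a_k|\le r^{k+1}$.
- **Log-Sobolev inequality** (Gross, 1975). We have $\mathrm{KL}(p\|\gamma)\le\frac12\mathbb E_p|\nabla\log(p/\gamma)|^2$.

### A.2 COORDINATES OF DIFFEOMORPHISMS

A *flow box* for a function $U$ is a compact set $K\subset P$ with an orientation-preserving chart $\phi$, defined near $K$, such that $\phi_1=U$ and $\phi(K)$ is a product of nondegenerate closed intervals.

**Lemma 1 (Interpolation).** *Let $D\ge4$ and $P=(-R,R)^D$. Suppose that $U-x_1\in C_c^\infty(P)$ and $|U|<R$ on $P$. Let $K_1,\dots,K_k$ be disjoint flow boxes, let $\mathcal E$ be a finite union of edges of a cubical grid, and let $\varepsilon>0$. Then some $\Phi\in\mathrm{Diff}_0(P)$ satisfies*
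$$\Phi_1=U\ \text{ on }\bigcup_aK_a,\qquad\int_{\mathcal E}|\nabla_T(\Phi_1-U)|^2<\varepsilon.$$

*Proof.* **Step 1: Straightening the boxes.** Enlarge the $K_a$ slightly to disjoint flow boxes $K_a^+$ with the same charts $\phi^a$. Write $\phi^a(K_a)=J_a\times\Delta_a$ and $\phi^a(K_a^+)=J_a^+\times\Delta_a^+$, where $J_a^+=U(K_a^+)\subset(-R,R)$. By shrinking and translating the last $D-1$ coordinates of each chart, we may assume that the $\Delta_a^+$ are disjoint subsets of $(-R,R)^{D-1}$. The disc theorem gives $\Psi^0\in\mathrm{Diff}_0(P)$ that equals $\phi^a$ on each $K_a^+$.

**Step 2: Clearing the vertical lines.** The set $\Pi\Psi^0(\mathcal E)$ is compact and null in $\mathbb R^{D-1}$. Choose open balls $O_a\subset\Delta_a$ that avoid it, with centres $z_a$. Let $\chi_a$ be a smooth cutoff that equals $1$ on $J_a\times\Delta_a$ and is supported in the interior of $J_a^+\times\Delta_a^+$.

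Following the field $\sum_a\chi_a(y)(0,z_a-y')$ for a long time gives $\Theta\in\mathrm{Diff}_0(P)$ that preserves $y_1$ and maps $J_a\times\Delta_a$ into $J_a\times O_a$. Set
$$\Psi=\Theta\circ\Psi^0,\qquad v=U\circ\Psi^{-1}-y_1,\qquad Z=\Psi\Big(\bigcup_aK_a\Big),$$
and let $\mathcal E'=\Psi(\mathcal E)$ and $\mathcal E_0=\mathcal E'\cap\operatorname{supp}v$.

The function $v\in C_c^\infty(P)$ vanishes on each $J_a^+\times\Delta_a^+$. Points of $\mathcal E_0$ are therefore fixed by $\Theta$ and lie in $\Psi^0(\mathcal E)$. Hence $\Pi\mathcal E_0\cap\Pi Z=\emptyset$.

For $y\in\mathcal E_0$, both $y_1$ and $y_1+v(y)$ lie in $(-R,R)$. The union of the segments $[y,y+v(y)e_1]$ over $y\in\mathcal E_0$ is thus a compact subset of $P\setminus Z$. Fix $\chi\in C_c^\infty(P\setminus Z)$ that equals $1$ on a neighbourhood of this union.

**Step 3: Flattening at the vertices.** Let $\zeta$ be a smooth, compactly supported cutoff equal to $1$ near $0$. Define
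$$\tilde v(y)=v(y)-\sum_{y_0}\zeta\Big(\frac{y-y_0}{\tau}\Big)\big(v(y)-v(y_0)\big),$$
where $y_0$ ranges over the vertices of $\mathcal E'$. For small $\tau$, the function $\tilde v$ is constant near each vertex and $\operatorname{supp}\tilde v\subset\operatorname{supp}v$. The difference $\tilde v-v$ is $O(\tau)$, has gradient $O(1)$, and is supported within $O(\tau)$ of the vertices. We can therefore fix $\tau$ so that
$$\int_{\mathcal E}|\nabla_T((\tilde v-v)\circ\Psi)|^2<\varepsilon$$
and the segments $[y,y+\tilde v(y)e]$, $y\in\mathcal E_0$, lie in $\{\chi=1\}$ for all $e$ close to $e_1$.

**Step 4: Sliding the graph.** The vectors parallel to a chord or a tangent of $\mathcal E'$ form a cone. This cone is a finite union of smooth images of sets of dimension at most three, so it is null *because $D\ge4$*. Choose $e=(1,e')$ outside it and close to $e_1$.

The projection $\Pi_ey=y'-y_1e'$ is injective on $\mathcal E'$ and is an immersion on each edge. Hence there is a smooth $F$ on $\mathbb R^{D-1}$ with $F\circ\Pi_e=\tilde v$ on $\mathcal E'$. Indeed, near the image of a vertex we take $F$ constant. Near its other points, $\Pi_e\mathcal E'$ is an embedded smooth arc, from which functions extend. A partition of unity joins these extensions.

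Let $\Xi$ be the time-one map of the field $\chi(y)F(\Pi_ey)\,e$. It fixes $Z$ pointwise. Since $\Pi_e$ is constant along trajectories, $\Xi(y)=y+\tilde v(y)e$ for every $y\in\mathcal E'$. Thus $\Phi=\Xi\circ\Psi$ satisfies $\Phi_1=U$ on each $K_a$ and $\Phi_1-U=(\tilde v-v)\circ\Psi$ on $\mathcal E$. ∎

**Lemma 2 (Planar reparametrization).** *Let $Q=(-1,1)^2$. There is an absolute constant $r_0\in(0,\frac14)$ such that every smooth $f$ on $\overline Q$ satisfies*
$$\inf_{\psi\in\mathrm{Diff}_0(Q)}\int_Q|\nabla(f\circ\psi)|^2\le2\int_{Q\setminus B_{r_0}}|\nabla f|^2.$$

*Proof.* Let $\chi\ge0$ be smooth and positive exactly on $B_{r_0}$. For $\lambda>0$, consider the metric $g=I+\lambda\chi\,\nabla f\nabla f^\top$, and let $\phi$ be its isothermal coordinate. Fix a smooth $\zeta$ that equals $1$ on $B_{1/4}$ and is supported in $B_{1/2}$. Put $\tilde\phi=\mathrm{id}+\zeta\,(\phi-\mathrm{id})$.

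The bound on $a_k$ shows that $\phi-\mathrm{id}$ is $O(r_0^2)$ in $C^1$ outside $B_{1/4}$, uniformly in $f$ and $\lambda$. For a small absolute $r_0$, the derivative of $\tilde\phi$ there is invertible, with singular values in ratio at most $2$. On $B_{1/4}$ we have $\tilde\phi=\phi$. So $\tilde\phi$ is a proper local diffeomorphism of the plane, hence a covering map, hence a diffeomorphism. By Smale's theorem, $\psi=\tilde\phi^{-1}\in\mathrm{Diff}_0(Q)$.

We use conformal invariance of the Dirichlet integral on $B_{1/4}$ and the bound on singular values elsewhere. This gives
$$\int_Q|\nabla(f\circ\psi)|^2\le\int_{B_{r_0}}\frac{|\nabla f|^2}{\sqrt{1+\lambda\chi|\nabla f|^2}}+2\int_{Q\setminus B_{r_0}}|\nabla f|^2 .$$
The first term tends to zero as $\lambda\to\infty$, by dominated convergence. ∎

**Lemma 3 (One face).** *Let $j\ge2$ and $Q=(-1,1)^j$. There is a constant $C_j$ such that every smooth $w$ on $\overline Q$ satisfies*
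$$\inf_{\psi\in\mathrm{Diff}_0(Q)}\int_Q|\nabla(w\circ\psi)|^2\le C_j\int_{\partial Q}|\nabla_Tw|^2.$$

*Proof.* For $r\in(0,1)$, let $w_r(x)=w\big(x/\max(r,|x|_\infty)\big)$. We first show that $w_r$ is an $H^1(Q)$ limit of functions $w\circ\psi_n$ with $\psi_n\in\mathrm{Diff}_0(Q)$. Take
$$\psi_n(x)=\rho_n(|x|_{2n})\,\frac{x}{|x|_{2n}},$$
where $|\cdot|_{2n}$ is the $\ell^{2n}$ norm. Here $\rho_n$ is smooth, linear near $0$, equal to the identity on $[1-\frac1n,\infty)$, and satisfies $0<\rho_n'\le2/r$. We choose it so that $\rho_n(s)\to\min(s/r,1)$ in $C^1_{\rm loc}([0,1)\setminus\{r\})$.

Linear interpolation between $\rho_n$ and the identity gives the required isotopy. The $\psi_n$ are uniformly Lipschitz and converge almost everywhere, together with their derivatives, to $x/\max(r,|x|_\infty)$. Dominated convergence proves the claim.

By scaling,
$$\int_{rQ}|\nabla w_r|^2=r^{j-2}\int_Q|\nabla w|^2,\qquad
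\int_{Q\setminus rQ}|\nabla w_r|^2\le C\int_r^1s^{j-3}\,ds\int_{\partial Q}|\nabla_Tw|^2,$$
where $C$ depends only on $j$. If $j\ge3$, let $r\to0$. If $j=2$, take $r=r_0/2$, so that $rQ\subset B_{r_0}$. Then apply Lemma 2 to $f=w\circ\psi_n$ and let $n\to\infty$. ∎

**Lemma 4 (A grid).** *Let $\mathcal B$ be a finite union of closed cubes of a grid in $\mathbb R^D$, and let $W$ be smooth. Suppose that $|\nabla W|\le\Lambda$ outside $\mathcal B$, where $\Lambda>0$, and that $|\nabla_TW|^2$ has mean at most $\Lambda^2$ on each grid edge in $\mathcal B$. Then some $\psi\in\mathrm{Diff}_0(\operatorname{int}\mathcal B)$ satisfies*
$$\int_{\mathcal B}|\nabla(W\circ\psi)|^2\le C'_D\Lambda^2\operatorname{vol}\mathcal B,$$
*where $C'_D$ depends only on $D$.*

*Proof.* We arrange by induction on $j$ that $|\nabla_TW|^2$ has mean at most $C'_j\Lambda^2$ on every $j$-face in $\mathcal B$, where $C'_j\ge1$. At each stage we compose $W$ with an element of $\mathrm{Diff}_0(\operatorname{int}\mathcal B)$. The case $j=1$ is the hypothesis.

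Let $F$ be a $j$-face with $j\ge2$. If $F$ belongs to a grid cube not in $\mathcal B$, then $W$ is never changed on $F$ and the bound holds. Otherwise, the relative interior of $F$ lies in $\operatorname{int}\mathcal B$. Lemma 3, rescaled, and the induction hypothesis give a compactly supported isotopy $\psi^t$ of this relative interior whose endpoint achieves the bound on $F$.

Extend this endpoint to $\mathbb R^D$ by $(x,y)\mapsto(\psi^{\zeta(y)}(x),y)$, where $y$ is the coordinate normal to $F$ and $\zeta$ is a smooth cutoff with $\zeta(0)=1$. When the cutoffs have small enough supports, these extensions have disjoint supports in $\operatorname{int}\mathcal B$, and each avoids all other faces of dimension at most $j$. Composing them completes the induction step. The case $j=D$ is the claim. ∎

**Proof of Theorem 1.** Let $U=x_1+u$. Choose $R$ so large that $P=(-R,R)^D$ contains $\operatorname{supp}u$ and $|U|<R$ on $P$.

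We may assume that $U$ has finitely many critical points. To arrange this, subtract $\chi(x)\,\xi\cdot x$, where $\chi\in C_c^\infty(P)$ equals $1$ near $\operatorname{supp}u$ and $\xi$ is a small regular value of $\nabla U$. This change is arbitrarily small in $C^1$ and preserves $|U|<R$ on $P$.

Let $\Lambda=\sup|\nabla U|$ and fix $\eta>0$. By the Vitali covering theorem, almost all of $P$ is covered by disjoint balls, each contained in an oriented chart with first coordinate $U$. Filling the images of these balls with cubes, we obtain finitely many disjoint flow boxes $K_a$ with $\operatorname{vol}(P\setminus\bigcup_aK_a)<\eta$.

Divide $\overline P$ into grid cubes of side $\delta$. Let $\mathcal B$ be the union of those not contained in any $K_a$. Each $\partial K_a$ is null, so $\operatorname{vol}\mathcal B<2\eta$ for small $\delta$.

Apply Lemma 1 to the edges in $\mathcal B$ with $\varepsilon=\Lambda^2\delta$. Then $\Phi_1=U$ outside $\mathcal B$, and $W=\Phi_1$ satisfies the hypotheses of Lemma 4 with $2\Lambda$ in place of $\Lambda$. For the resulting $\psi$, the function $(\Phi\circ\psi)_1-U$ vanishes outside $\mathcal B$, and
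$$\int|\nabla((\Phi\circ\psi)_1-U)|^2\le4(4C_D'+1)\Lambda^2\eta.$$
Let $\eta\to0$ and use the Poincaré inequality on $P$. ∎

### A.3 COUPLING LAYERS

**Proof of Proposition 1.** Say that Lipschitz $C^1$ maps converge *tamely* if they converge in $C^1_{\rm loc}$ with uniformly bounded Lipschitz constants. Let $\mathcal G$ be the smallest set of such maps that contains the coupling networks and is closed under tame limits. Composition on either side with a fixed Lipschitz $C^1$ map preserves tame convergence. Applying minimality to one factor at a time shows that $\mathcal G$ is closed under composition.

By dominated convergence, $G\mapsto(H\circ G,\nabla(H\circ G))$ sends tamely convergent sequences to convergent sequences in $L^1(p)\times L^2(p)$. The maps satisfying the conclusion of the proposition thus form a tamely closed set. It suffices to show that $T\in\mathcal G$.

**Step 1: Shears.** Write $\mathrm{sp}$ for softplus. Since $\mathrm{sp}(s)-\mathrm{sp}(-s)=s$, the matrix $I+se_ie_j^\top$ is a coupling layer when $i$ and $j$ lie in different blocks. The other elementary matrices are commutators of these. Hence $\mathcal G$ contains $\mathrm{SL}_D(\mathbb R)$. It also contains all translations.

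Let $\varphi\in\{\cos,\sin\}$ and $s_k=-n+k/n$. Define a softplus network $\varphi_n$ by $\varphi_n(0)=\varphi(0)$ and
$$\varphi_n'(s)=\varphi'(s_0)+\sum_{k=1}^{2n^2}\big(\varphi'(s_k)-\varphi'(s_{k-1})\big)\,\mathrm{sp}'\big(n^2(s-s_k)\big).$$
Summation by parts writes $\varphi_n'(s)$ as a convex combination of the $\varphi'(s_k)$, with weights concentrating near $s$. So $\varphi_n\to\varphi$ tamely, and $x\mapsto x+\beta\varphi(x_D)e_1$ lies in $\mathcal G$ for every $\beta\in\mathbb R$.

A shear $x\mapsto x+\varphi(\xi\cdot x)\,b$ with $b\perp\xi$ is either a translation or is conjugate in $\mathrm{SL}_D(\mathbb R)$ to one of these maps. All such shears therefore lie in $\mathcal G$.

**Step 2: Trigonometric fields.** A divergence-free trigonometric polynomial is a finite sum $\sum_k\varphi_k(\xi_k\cdot x)\,b_k(t)$ with $\varphi_k\in\{\cos,\sin\}$ and $b_k(t)\perp\xi_k$. Suppose that the $b_k$ are smooth. On a time step $[t,t+1/n]$, compose the shears $x\mapsto x+n^{-1}\varphi_k(\xi_k\cdot x)b_k(t)$. The result differs from the exact flow by $O(n^{-2})$ in $C^1$ and has Lipschitz constant $1+O(1/n)$. The composition of the $n$ steps converges tamely to the time-one map, which thus lies in $\mathcal G$.

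**Step 3: General fields.** Define the antisymmetric matrix
$$\Omega_{ij}(x)=\int_0^1s^{D-2}\big(X_i(sx)x_j-X_j(sx)x_i\big)\,ds.$$
Since $\operatorname{div}X=0$,
$$\sum_j\partial_j\Omega_{ij}(x)=\int_0^1\frac{d}{ds}\big[s^{D-1}X_i(sx)\big]\,ds=X_i(x).$$
Moreover, $|\Omega|+|\nabla\Omega|\le C(1+|x|)$. Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is a smooth cutoff that equals $1$ on $B_1$ and is supported in $B_2$. The field $X^R=\chi_RX+\Omega\nabla\chi_R$ has components $\sum_j\partial_j(\chi_R\Omega_{ij})$, so it is divergence free. It equals $X$ on $B_R$, and its Lipschitz constant is bounded uniformly in $R\ge1$.

Extend $X^R$ with period $6R$ and take Fejér means. These are divergence free, have no larger Lipschitz constant, and converge in $C^1$ uniformly in $t$. A diagonal sequence of trigonometric fields therefore converges tamely to $X$, uniformly in $t$. By Grönwall's inequality, applied to the flows and their derivatives, the time-one maps converge tamely to $T$. ∎

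### A.4 UNIVERSALITY

**Proof of Theorem 2(a).** Fix $s>0$. Starting from $U=-\log p$, truncate to $k\tanh(U/k)$, multiply by $\chi_R$, and mollify. Taking these limits in turn gives $u\in C_c^\infty$ with $\|\nabla u-\nabla U\|_{L^2(p)}<s$. Apply Theorem 1 to $u/s$. Since $p$ is bounded on $P$, we obtain $\Phi\in\mathrm{Diff}_0(P)$ with
$$\|s\nabla\Phi_1-\nabla U\|_{L^2(p)}<3s.\tag{3}$$

Let $\Phi^t$ be a compactly supported isotopy from the identity to $\Phi$, and put $\rho^t=\det\nabla\big((\Phi^t)^{-1}\big)$. Define
$$M^t(y)=y+e_D\int_{-\infty}^{y_D}\big(\rho^t(y_1,\dots,y_{D-1},r)-1\big)\,dr,\qquad T^t=M^t\circ\Phi^t.$$
The map $M^t$ is a diffeomorphism with Jacobian determinant $\rho^t$, so $\det\nabla T^t=1$. Also, $T^0=\mathrm{id}$, and $T^t-\mathrm{id}$ is bounded together with all its derivatives in $(t,x)$. The field $\partial_tT^t\circ(T^t)^{-1}$ therefore satisfies the hypotheses of Proposition 1. Its time-one map $T$ has first coordinate $\Phi_1$.

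Let $H(z)=-\log p_z(Sz+z_0)$. For the Gaussian prior, take $S=\tau I$ and $z_0=(s/\tau)e_1$. Then
$$\nabla(H\circ T)=s\nabla\Phi_1+\tau^2(\nabla T)^\top T.$$
For the logistic prior, take $S=\operatorname{diag}(s,\tau,\dots,\tau)$ and $z_0=e_1/\tau$. Then
$$\nabla(H\circ T)=s\tanh\Big(\frac{s\Phi_1+1/\tau}{2}\Big)\nabla\Phi_1+\tau\sum_{i\ge2}\tanh\Big(\frac{\tau T_i}{2}\Big)\nabla T_i.$$
In both cases the gradient tends to $s\nabla\Phi_1$ in $L^2(p)$ as $\tau\to0$.

Fix a small $\tau$ and use Proposition 1 to replace $T$ by a coupling network. Two further layers implement the translation by $S^{-1}z_0$. By (3), we obtain a NICE flow with $L(q)<9s^2/2$. ∎

**Proof of Theorem 2(b).** Define compact sets $a$ and $b$ as follows.

- For $D=1$, let $a=\{-1,1\}$ and $b=\{0\}$.
- For $D=2$, let $a$ be the unit circle and $b=\{0\}$.
- For $D=3$, let $a$ be the unit circle in $\{x_3=0\}$. Let $b$ be the boundary of the rectangle $\{0\le x_1\le2,\ x_2=0,\ |x_3|\le1\}$.

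No contractible set contains $a$ and avoids $b$. For $D=1$ this follows from connectedness. For $D=2$ and $D=3$ it holds because the winding number and the linking number, respectively, are $\pm1$.

The function $U$ in (1) vanishes on $a$ and is at least $1$ on $b$. Choose $r>0$ such that $U\le\frac14$ on $a+B_r$ and $U\ge\frac34$ on $b+B_r$. Let $\mathcal E\supset a\cup b$ be a connected finite union of smooth arcs, with total length $\ell$.

Put $V=-\log q$ and fix $z\in B_r$. The set $\{V<\min_{b+z}V\}$ avoids $b+z$ and is empty or homeomorphic to a convex set. It therefore does not contain $a+z$. So there are $x\in a+z$ and $y\in b+z$ with $V(x)\ge V(y)$, and
$$(V-U)(x)-(V-U)(y)\ge\tfrac12.$$
By the Cauchy–Schwarz inequality, $\int_{\mathcal E+z}|\nabla(V-U)|^2\ge1/(4\ell)$. Integrating over $z\in B_r$ gives
$$L(q)\ge\frac{\operatorname{vol}B_r}{8\ell^2}\,\inf_{\mathcal E+B_r}p>0.\qquad∎$$

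### A.5 LOSS OF LIKELIHOOD

**Proof of Theorem 3.** It suffices to show that every subsequence has a further subsequence along which the bounds hold.

Since $p$ is locally bounded below, $\nabla\log(q_n/p)\to0$ in $L^2_{\rm loc}$. By the Poincaré inequality, $\log(q_n/p)-\alpha_n\to0$ in $L^2_{\rm loc}$, where $\alpha_n$ is the mean of $\log(q_n/p)$ over $B_1$. Along a subsequence, $q_n\to cp$ almost everywhere for some $c\in[0,\infty]$. Fatou's lemma gives $c\le1$. Dominated convergence then gives
$$\mathrm{TV}(p,q_n)=1-\int\min(p,q_n)\to1-c.$$

For $\lambda>0$, we have $\log(p/q_n)+\lambda q_n/p\ge1+\log\lambda$. Fatou's lemma under $p$ yields
$$\liminf_n\mathrm{KL}(p\|q_n)+\lambda\ge\log(1/c)+\lambda c.$$
Letting $\lambda\to0$ gives $\liminf_n\mathrm{KL}(p\|q_n)\ge\log(1/c)$.

It remains to prove $c\le c(p)$, and we may assume $c>0$. Under $q_n$, the variable $-\log q_n$ has law $\nu_{b_n}$, where $b_n=-\log|\det\nabla T_n|$. Pass to a subsequence with $b_n\to b\in[-\infty,\infty]$. For continuous, compactly supported $\varphi\ge0$, Fatou's lemma gives
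$$c\int\varphi(t-\log c)\,\mu(dt)\le\liminf_n\int\varphi(-\log q_n)\,q_n=\lim_n\int\varphi\,d\nu_{b_n}.$$
If $b$ were infinite, the right side would vanish for every $\varphi$, contradicting $c>0$. Hence $b$ is finite and $c\mu\le\nu_{b+\log c}$, as required.

For the Gaussian prior, $\nu_b$ has density
$$\frac{e^{-(t-\beta)}(t-\beta)^{D/2-1}}{\Gamma(D/2)}\quad\text{on }t>\beta,\qquad\beta=b+\tfrac D2\log2\pi.$$
Suppose that $c\mu\le\nu_b$ with $c>0$. Then $-\log p\ge\beta$ everywhere, so $e^\beta\le1/\sup p$. Integrating $e^s\mathbf 1\{s\le t\}$ against both measures gives, for $t>\beta$,
$$c\operatorname{vol}\{-\log p\le t\}\le\frac{e^\beta(t-\beta)^{D/2}}{\Gamma(D/2+1)}.$$
For large $t$, the set on the left contains a ball of volume $\big(2\pi\sigma^2(t+\log\kappa)\big)^{D/2}/\Gamma(D/2+1)$. Letting $t\to\infty$ proves (2). If $-\log p=o(|x|^2)$, then (2) applies for every $\sigma$, so $c(p)=0$. ∎

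### A.6 LEARNED RADIAL PRIORS

**Proof of Theorem 4.** For an energy $V$, let $\operatorname{err}(V)=L(q)+\mathrm{KL}(p\|q)$, where $q\propto e^{-V}$. Fix $\varepsilon>0$.

**Step 1: A smooth target.** Let $g=\log(p/\gamma)$. Regularity gives $\nabla g\in L^2(p)$, and the log-Sobolev inequality gives $g\in L^1(p)$. For bounded $w\in C^1$,
$$\operatorname{err}\big(\tfrac12|x|^2-w\big)=\tfrac12\mathbb E_p|\nabla(g-w)|^2+\mathbb E_p(g-w)+\log\mathbb E_\gamma e^w.$$
For $w=k\tanh(g/k)$ this tends to zero as $k\to\infty$, by dominated convergence and the bound $e^w\le1+e^g$.

Next multiply $w$ by $\chi_R$, and then by a cutoff that vanishes within distance $\tau$ of the ray $\{te_D:t\ge0\}$. The gradient of the second cutoff contributes $O(\tau^{D-3})$ to the Dirichlet integral. Let $O$ be the complement of the ray. After mollifying, we obtain $w\in C_c^\infty(O)$ with $\operatorname{err}(\frac12|x|^2-w)<\varepsilon$.

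Take $m>\max|w|$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Set
$$h(r)=\tfrac12r^2-m\zeta(r/\delta),\qquad V(x)=h(|x|)-w(x).$$
The added term is bounded, is supported in $\overline{B_\delta}$, and has Dirichlet integral $O(\delta^{D-2})$. For small $\delta$, we still have $\operatorname{err}(V)<\varepsilon$, and $B_\delta$ avoids $\operatorname{supp}w$. In particular, $V+m>0$ on $O$.

**Step 2: Polar coordinates.** Let $\mathrm{st}$ be stereographic projection from $e_D$. The map
$$\theta(x)=\big(\log(h(|x|)+m),\ \mathrm{st}(x/|x|)\big)$$
is a diffeomorphism from $O$ onto $\mathbb R^D$, and $\log(V+m)\circ\theta^{-1}=y_1+u$ with $u\in C_c^\infty$. Take $\Phi^{(n)}$ from Theorem 1, and extend $\Psi^{(n)}=\theta^{-1}\circ\Phi^{(n)}\circ\theta$ by the identity. The energies
$$h(|\Psi^{(n)}|)=\exp(\Phi_1^{(n)}\circ\theta)-m$$
equal $V$ outside a fixed compact set. On that set they are uniformly bounded and converge to $V$ in $H^1$. Hence $\operatorname{err}(h(|\Psi|))<\varepsilon$ for some $\Psi=\Psi^{(n)}$. This map is the endpoint of an isotopy $\Psi^t$ supported in an annulus.

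**Step 3: Correcting the volume.** Let $\rho^t$ be the density of the image of Lebesgue measure under $\Psi^t$. Define $\sigma^t$ by
$$\operatorname{vol}B_{\sigma^t(r)}=\int_{B_r}\rho^t.$$
This is a smooth increasing diffeomorphism of $[0,\infty)$ that equals the identity for small and large $r$. Let $N^t(z)=\sigma^t(|z|)z/|z|$. The image of Lebesgue measure under $N^t\circ\Psi^t$ has a smooth positive density $f$. This density equals $1$ outside the annulus and has mean $1$ on every sphere about the origin.

On each such sphere we use the construction of Moser (1965). Solve $\Delta a=f-1$ on the sphere, with $a$ of mean zero, and follow the field $\nabla a/((1-s)f+s)$ for $s\in[0,1]$. By the continuity equation, the resulting map pushes $f$ to $1$. It depends smoothly on $t$ and on the radius, and it is the identity on spheres where $f\equiv1$. Together these maps form a diffeomorphism $M^t$ that preserves $|z|$.

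Now $T^t=M^t\circ N^t\circ\Psi^t$ is a compactly supported, volume-preserving isotopy starting at the identity. Let $T$ and $\sigma$ denote $T^t$ and $\sigma^t$ at $t=1$, and put $\tilde h=h\circ\sigma^{-1}$. Then $\tilde h(|T|)=h(|\Psi|)$. Since $\tilde h$ is increasing and agrees with $h$ near $0$ and near $\infty$, it defines a radial prior.

Finally, apply Proposition 1 with $H(z)=\tilde h(|z|)$. The maps $G_n$ and $T$ preserve volume, so the energies $H\circ G_n$ and $H\circ T$ have the same partition function. Therefore $\operatorname{err}(H\circ G_n)\to\operatorname{err}(H\circ T)<\varepsilon$. ∎
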